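# Positive definiteness of the generalized diluted Wishart ensemble with Gaussian weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wishart matrix has no negative eigenvalues, but its generalization $F=\frac1{2d}(XY^T+YX^T)$ may have many. Here $X$ and $Y$ are $N\times P$ matrices supported on the same random bipartite graph, with $d$ links per column on average. We ask when $F$ is positive definite. We take Gaussian weights with correlation $c\in(0,1)$, a ratio $\alpha=N/P$ with limit below one, and at least of order $\log N$ links per row on average. We obtain the critical correlation in closed form for every dilution from bounded $d$ to $d=N$. Between the phase with extensively many negative eigenvalues and the positive phase, dilution opens a third phase with $N^{\beta+o(1)}$ negative eigenvalues, and we compute $\beta$. At the boundary between this phase and the positive one, their number is asymptotically Poisson with an explicit mean. For fixed $d$, this mean exceeds that of the number of negative diagonal entries by the factor $e^{d\sqrt{1-c^2}/2}$.

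## I. Introduction

Sample covariance matrices, whose distribution goes back to Wishart [1], are positive semidefinite by construction. Bouchaud and Potters [2] considered instead the symmetrized cross-covariance of two data sets with correlation $c$. Pérez Castillo [3] introduced its diluted version

$$F=\frac1{2d}\left(XY^T+YX^T\right),\tag{1}$$

in which most entries of $X$ and $Y$ are missing at the same positions, and derived its spectral density by the cavity method. If $X$ and $Y$ are two noisy measurements of one signal, $F$ estimates a multiple of the covariance of the signal. However, $F$ need not be positive [4]. It is natural to ask how much data, or how much correlation, makes it so.

For dense Gaussian data the answer, $c>\sqrt{\alpha(2-\alpha)}$, follows from the classical theory of two independent Wishart matrices [5]. Related positivity questions have been studied for variance components [6], and for covariance estimates with a fixed fraction of missing data [7]. In the diluted ensemble the spectral density cannot decide the question, since one outlying eigenvalue destroys positivity.

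Outliers of sparse matrices are best understood for independent, bounded, scalar weights. The non-backtracking method was developed for them in [8], and outliers at logarithmic degree were located in [9,10]. Poisson edge statistics for Erdős–Rényi graphs were proved in [11] for $(\log\log N)^4\ll d\lesssim\log N$. Extreme singular values of sparse rectangular matrices are treated in [12,13], and the universality principle of [14] applies when $d\gg\log^4N$. These results do not give the threshold for (1) when $d\lesssim\log N$. Each link carries two unbounded weights, each column contributes an indefinite form of rank two, and for fixed $d$ the threshold lies at $\alpha\to0$.

The goal of this work is to find the threshold for Gaussian weights at all dilutions, under assumption (2) below. Where dilution moves the threshold, we also find the exact limit law in the critical window. We borrow the trace and continuity arguments of [8], a matrix-valued Ihara–Bass formula in the spirit of [15], and the use of test vectors on trees from [9,11]. Section II contains the definitions and the proofs of the two main theorems. Section III examines limiting cases and a statistical consequence. Section IV concludes.

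## II. Definitions and main derivations

### A. The ensemble and its linearization

The nodes of the graph are the rows $i\le N$ and the columns $\mu\le P$. Each pair $(i,\mu)$ is linked independently with probability $d/N$. On a link, $(x_i^\mu,y_i^\mu)$ is a centred Gaussian pair with unit variances and correlation $c$. Otherwise both entries vanish. Set

$$\alpha=N/P,\qquad m=d/\alpha,\qquad \tau=(\log N)/m,\qquad c_0=\sqrt{\alpha(2-\alpha)},$$

so that $m$ is the mean degree of a row. All parameters may depend on $N$, and a bar denotes the limit as $N\to\infty$. We assume throughout that

$$\inf_N d>0,\qquad \bar c\in(0,1),\qquad\bar\alpha\in[0,1),\qquad\bar\tau\in[0,\infty).\tag{2}$$

Constants $C$ depend only on these four numbers, and $N$ is taken large. We write $n_-$ for the number of negative eigenvalues, and "w.h.p." for "with probability tending to one".

Until Theorem 1 we suppose that $\bar c>\bar c_0$. Define the *effective correlation* $\gamma$ and two related quantities by

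$$\gamma=\frac{c+\sqrt{c^2-c_0^2}}{2-\alpha},\qquad s=\sqrt{1-\gamma^2},\qquad\kappa=1-s .\tag{3}$$

Thus $\gamma$ is the larger root of

$$c=\gamma+\alpha\,\frac{1-\gamma^2}{2\gamma},\tag{4}$$

and $\alpha/(2-\alpha)<\gamma^2<1$, also in the limit. The matrices

$$J=\frac{s^2}{2\gamma}\operatorname{diag}\Big(\frac1{1-c},-\frac1{1+c}\Big),\qquad Q=\frac1{2\gamma}\operatorname{diag}(1+\gamma,\gamma-1)$$

therefore satisfy

$$Q^{-1}=J^{-1}+\alpha I,\qquad\operatorname{tr}Q=1,\qquad\alpha\operatorname{tr}Q^2=\alpha\frac{1+\gamma^2}{2\gamma^2}<1 .\tag{5}$$

In particular $\alpha<\gamma$.

On a link write $x,y=\sqrt{(1+c)/2}\,z_1\pm\sqrt{(1-c)/2}\,z_2$, with $z$ standard Gaussian in $\mathbb R^2$. Put $w_{i\mu}=(u_{i\mu},v_{i\mu})^T=z/\sqrt m$ on links and $w_{i\mu}=0$ elsewhere, so that $\mathbb E\,w_{i\mu}w_{i\mu}^T=I/P$. Let $W$ be the $N\times2P$ matrix of these weights, and let $J$ act on each column node. Then

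$$2\alpha F=(1+c)UU^T-(1-c)VV^T\tag{6}$$

is a positive multiple of $M=WJW^T$.

Attach the space $\mathbb R$ to each row and $\mathbb R^2$ to each column. We call the two axes of $\mathbb R^2$ the $u$- and $v$-directions. Define the symmetric matrix $H=h+A$, with $h$ block diagonal, by

$$h_i=0,\qquad h_\mu=-J^{-1},\qquad A_{\mu i}=A_{i\mu}^T=w_{i\mu}.$$

The Schur complement of $H$ on the rows is $M$. Hence $n_-(H)=P+n_-(M)$, and $H$ and $M$ have equal nullity.

Put $g_i=1$ and $g_\mu=-Q$. The first two identities in (5) say that, for every node $a$,

$$g_a^{-1}=h_a-\mathbb E\sum_bA_{ab}g_bA_{ba}.\tag{7}$$

This is the dense cavity equation of [3] at the origin. The inequality in (5) expresses its stability.

Let $S_a$ be the sum of $ww^T$ over the links at $a$. Its mean is $I$ for a row and $\alpha I$ for a column. Call $a$ *$\epsilon$-regular* if $S_a$ is within $\epsilon$ of this value in norm and all links at $a$ have $|w|^2\le\epsilon$. Bernstein's inequality gives, for $\epsilon\le1$,

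$$\mathbb P(a\text{ is not $\epsilon$-regular})\le Cm\,e^{-\epsilon^2m/C}.\tag{8}$$

Since $P\le CNm$, Chernoff bounds also show that w.h.p. every node has degree at most $Cm$ and $\operatorname{tr}S_a\le C$.

The quantity that will decide positivity is the *pivot* of a row,

$$p_i=\sum_\mu w_{i\mu}^TQw_{i\mu}.$$

The function $\Lambda(\xi)=\mathbb Ee^{-\xi z^TQz}=\det(I+2\xi Q)^{-1/2}$ is minimal at $\theta=\gamma^2/s^2$, where

$$(I+2\theta Q)^{-1}=\operatorname{diag}(1-\gamma,1+\gamma),\qquad\Lambda(\theta)=s,\qquad\theta^2\Lambda''(\theta)=s\gamma^2 .\tag{9}$$

Since $\mathbb Ee^{-\xi mp_i}=[1+\frac mP(\Lambda(\xi)-1)]^P$, we have

$$\mathbb P(p_i\le t)\le e^{-m\kappa+\theta mt}.\tag{10}$$

We also need lower bounds when $\bar\tau>0$. In that case $m\asymp\log N$ and $P=N^{1+o(1)}$. Call a row *light* if all its links have $|w|^2\le m^{-1/2}$. Tilt the law of a row by $e^{-\xi mp_i}$, with $\xi$ near $\theta$. Its entries remain independent and its link weights remain Gaussian. So w.h.p. the tilted row is light and $p_i=-\Lambda'(\xi)+o(1)$. Choose $\Lambda'(\xi)=2\zeta$ or $-\zeta/2$, and undo the tilt using $\Lambda(\xi)\ge s$. For small fixed $\zeta>0$ this gives

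$$\mathbb P(p_i\le-\zeta,\ i\text{ light})\ge e^{-m(\kappa+C\zeta)},\qquad\mathbb P(p_i\le\zeta)\ge e^{-m(\kappa-\zeta/C)}.\tag{11}$$

### B. The regular part of the graph

**Lemma 1.** *There are $\epsilon_0,\eta>0$ with the following property. Let $\mathcal V$ be a set of nodes that depends only on the matrices $w_{i\mu}w_{i\mu}^T$. Suppose that every node of $\mathcal V$ is $\epsilon_0$-regular in the subgraph induced by $\mathcal V$. Then w.h.p. $H|_{\mathcal V}$ has no eigenvalue in $[-\eta,\eta]$, and $n_-(H|_{\mathcal V})$ equals the number of columns in $\mathcal V$.*

*Proof.* Replace $h$ by $h+\lambda$ in (7). The equations become $g_\mu=-(J^{-1}+\alpha g_i-\lambda)^{-1}$ and $1/g_i+\operatorname{tr}g_\mu=\lambda$. At $(g_i,\lambda)=(1,0)$, the left side of the second equation has derivative $\alpha\operatorname{tr}Q^2-1\ne0$ in $g_i$. So for a small $\eta$ there are nearby solutions at $\lambda=\pm3\eta$. In this proof $g$ denotes either of them. We may fix $\alpha_1\in(\bar\alpha,1)$ and $\sigma\in(0,1)$ with $\alpha_1g_i^2\operatorname{tr}g_\mu^2\le\sigma^2$.

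*Step 1: reduction to a spectral radius.* Work in $\mathcal V$ and put $K_{ab}=g_aA_{ab}$. The non-backtracking operator acts on directed links by $(B\phi)_{ab}=\sum_{b'\ne a}K_{bb'}\phi_{bb'}$. Define the symmetric matrix $L$ by

$$(Lf)_a=g_a^{-1}f_a+\sum_bA_{ab}\phi_{ab},\qquad\phi_{ab}=(I-K_{ba}K_{ab})^{-1}(f_b+K_{ba}f_a).$$

Note that $\phi_{ab}-K_{ba}\phi_{ba}=f_b$. If $Lf=0$ with $f\neq0$, then $f_b=-\sum_{b'}K_{bb'}\phi_{bb'}$. Hence $\phi\neq0$ and $(B\phi)_{ab}=-f_b-K_{ba}\phi_{ba}=-\phi_{ab}$.

Suppose that $B$ has spectral radius below one. Then $L$ stays invertible when $A$ is replaced by $tA$, $0\le t\le1$. So it has the inertia of $\bigoplus g_a^{-1}$, with one negative eigenvalue per column. Regularity gives $\sum_b\|A_{ab}\|^3\le C\sqrt{\epsilon_0}$, and hence

$$\|L-(H|_{\mathcal V}\pm3\eta)\|\le C\sqrt{\epsilon_0}\le\eta$$

for small $\epsilon_0$. Weyl's inequality, applied with both signs, then proves the lemma.

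*Step 2: the spectral radius.* Given all the matrices $ww^T$, the signs of the vectors $w$ are independent and uniform. Averaging over them first,

$$\mathbb E\|B^\ell\|_{\rm HS}^2\le CP\sum_{\varpi,\varpi'}\mathbb E\,\|K_\varpi\|\,\|K_{\varpi'}\| .$$

The sum runs over pairs of non-backtracking walks of length $\ell$ in the complete bipartite graph. The two walks have the same endpoints, and together use each edge an even number of times. The matrix $K_\varpi$ is the product of the $K_{ab}$ along $\varpi$, with $w$ replaced by $w\mathbf 1_{|w|^2\le\epsilon_0}$.

Let the union of the two walks have $e$ edges and $k$ independent cycles, and put $r=2\ell-2e$. Only the endpoints can be leaves. So the degrees that exceed two sum to at most $6k$, and each is at most $2k+2$. The union therefore consists of at most $3k+2$ chains, which leaves $(C\ell)^{C(k+1)}$ possibilities up to isomorphism. The walks have a choice of direction at no more than $12k+r+2$ steps. Up to relabelling of nodes, there are thus at most $(C\ell)^{C(k+1)}(2k+2)^r$ pairs.

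The norm $\|K_\varpi\|$ is bounded by a product with a factor $g_i$ for each step from a row, $|w^Tg_\mu w'|$ for each passage through a column, and $C|w|$ for a column at either end. The expectation of this bound factorizes over columns.

Call a column *plain* if it is not an endpoint, has degree two, and both its edges are used exactly twice. A plain column contributes at most $\mathbb E(w^Tg_\mu w')^2=P^{-2}\operatorname{tr}g_\mu^2$. The other columns carry at most $6k+4+2r$ edges. Such an edge, if used $n$ times, contributes at most $C^n\epsilon_0^{(n-2)/2}/P$.

Let the union have $n_r$ rows and $n_c$ columns, of which $n_p$ are plain. Then $2n_p=\ell-O(k+r+1)$. Also $n_r\ge n_p-k$, because $e\ge n_c+n_p$. The sum over labellings of one pair is therefore at most

$$N^{n_r}P^{n_c-e}\,g_i^{\ell}(\operatorname{tr}g_\mu^2)^{n_p}\,C^{k+r+1}\epsilon_0^{r/2}\le P^{1-k}\sigma^\ell C^{k+r+1}\epsilon_0^{r/2}.$$

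Altogether,

$$\mathbb E\|B^\ell\|_{\rm HS}^2\le P^2\sigma^\ell\sum_{k\ge0}\sum_{r\le2\ell}(C\ell)^{C(k+1)}P^{-k}\big(C(k+1)\sqrt{\epsilon_0}\big)^r.$$

Take $\ell=\lceil4\log P/|\log\sigma|\rceil$ and use $y^r\le e^{2\ell y}$ for $y\ge0$. For small $\epsilon_0$ the double sum is at most $\sum_kP^{-k+(k+1)/2}$. Thus $\mathbb E\|B^\ell\|_{\rm HS}^2=O(P^{-3/2})$, and w.h.p. the spectral radius is below one. ∎

### C. The irregular nodes

In this subsection $\bar\tau>0$. We first record how vectors decay along trees. Consider a rooted tree in the graph whose non-root nodes are $\epsilon$-regular, and matrices $\hat g_b=g_b+O(\epsilon)$. Extend a vector from the root by

$$\psi_b=-\hat g_bA_{ba}\psi_a\qquad(a\text{ the parent of }b).\tag{12}$$

The grandchildren of a regular row $i$ carry squared norm

$$\sum_{\mu,j}\hat g_j^2(w_{j\mu}^T\hat g_\mu w_{i\mu})^2\psi_i^2\le(\alpha\operatorname{tr}Q^2+C\epsilon)\psi_i^2.$$

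By (5) there is a fixed $\rho<1$ such that, for small $\epsilon$,

$$\|\psi|_{\text{depth }n}\|\le C\rho^n\|\psi_{\rm root}\|.\tag{13}$$

For a set $T$ of nodes define

$$H^T=H|_T-\bigoplus_{a\in T}\sum_{b\notin T}A_{ab}g_bA_{ba},\qquad Y_T=\sum_{i,\mu\in T}|w_{i\mu}|^2.$$

We use two facts about sets of bounded size. First, the expected number of subtrees of bounded size is $N^{1+o(1)}$. Second, condition on the presence of such a tree with node set $T$. Then $mY_T$ is dominated by a $\chi^2$ variable with boundedly many degrees of freedom. The links leaving $T$ at different nodes are independent of each other and of $Y_T$. They obey (8) and (10) up to a factor two.

**Lemma 2.** *For each small $\epsilon>0$ there is w.h.p. a set $\mathcal A$, containing all $\epsilon$-irregular nodes, with these properties.*

*(i) Its connected components $T$ have size bounded in terms of $\epsilon$.*

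*(ii) The conclusion of Lemma 1 holds for its complement $\mathcal V$.*

*(iii) The Schur complement $\Sigma$ of $H$ on $\mathcal A$ satisfies $\|\Sigma-\bigoplus_TH^T\|\le C\epsilon$. This remains true if $h_i=0$ is replaced by $h_i=-\epsilon$.*

*Proof.* An irregular node of a set $T$ either is $\epsilon/2$-irregular after the links inside $T$ are erased, or receives weight $\sum|w|^2\ge\epsilon/2$ from those links. If $T$ has $n_0$ irregular nodes, then either $n_0/2$ are of the first kind or $Y_T\ge n_0\epsilon/8$. For a present tree of bounded size, this has conditional probability at most $e^{-n_0\epsilon^2m/C}$. Fix $n_0=n_0(\epsilon)$ so that this is below $N^{-2}$.

Choose $R$ with $\rho^R\le\epsilon$, and put $n_1=(2R+2)n_0$. Each link added to a tree costs a factor $m/P$. So w.h.p. every connected subgraph with at most $3n_1$ nodes has at most one cycle and at most $n_0$ irregular nodes.

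Start from the graph $\mathcal A$ consisting of the irregular nodes and no links. Look for a non-backtracking walk of length between $1$ and $2R+2$, with both ends in $\mathcal A$ and with its links and interior nodes outside $\mathcal A$. Add the first such walk in a fixed ordering, and repeat until none is left.

Each step raises the number of links minus the number of nodes by at least one. A component with at most one cycle and at most $n_0$ irregular nodes was therefore built in at most $n_0$ steps, and has at most $n_1$ nodes. The first component to exceed $n_1$ nodes would have at most $3n_1$, which is a contradiction. This proves (i).

At the end, $\mathcal A$ is an induced subgraph. Non-backtracking walks of length at most $R+1$ that leave $\mathcal A$ at their first step do not return to it. They also have distinct endpoints, since otherwise another walk could be added. So they form disjoint trees hanging from $\mathcal A$. In particular each node of $\mathcal V$ has at most one neighbour in $\mathcal A$, and is $2\epsilon$-regular in $\mathcal V$. Lemma 1 gives (ii).

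Extend a vector $f$ on $\mathcal A$ along these trees to depth $R$, using (12) with $\hat g=g$. On $\mathcal A$ we have $H\psi=\bigoplus_TH^Tf$. At depths $1,\dots,R-1$, regularity and (7) give $(H\psi)_b=O(\epsilon)\psi_b$. At depths $R$ and $R+1$ we use (13). Hence $\|(H\psi)|_{\mathcal V}\|\le C\epsilon\|f\|$. Now

$$\Sigma f=(H\psi)|_{\mathcal A}-A_{\mathcal{AV}}(H|_{\mathcal V})^{-1}(H\psi)|_{\mathcal V},$$

and $\|A_{\mathcal{AV}}\|\le C$ because these links form disjoint stars. This proves (iii). The shift of $h_i$ changes each estimate by $O(\epsilon)$. ∎

A component could create a negative eigenvalue through an atypical row, an atypical column, or a few very large weights. The next lemma shows that rows dominate.

**Lemma 3.** *Fix $\zeta\in(0,\frac12)$. Let $\mathcal B=\{i:p_i\le\zeta\}$, and let $\hat M$ be the principal submatrix of $M$ without the indices in $\mathcal B$. There is $\epsilon>0$ such that w.h.p.:*

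*(i) $\hat M$ has at most $Ne^{-m(\kappa+\epsilon)}$ eigenvalues in $(-\infty,\epsilon]$;*

*(ii) $n_-(M)$ is at least the number of light rows with $p_i\le-\zeta$.*

*Proof.* The diagonal entries of $H^T$ at a row, and in the $v$-direction of a column, are

$$p_i^T=\sum_{\mu\notin T}w_{i\mu}^TQw_{i\mu},\qquad q_\mu^T=\alpha+2\theta+\frac{2\gamma}{s^2}-\sum_{i\notin T}v_{i\mu}^2 .$$

Put $t=2\theta+\gamma/5$, and let $\omega<\min(\gamma/5,\zeta/2)$ be a small constant. Call $T$ *good* if

$$q_\mu^T\ge t+\omega\ \text{ for its columns},\qquad p_i^T\ge\omega+Y_T/t\ \text{ for its rows outside }\mathcal B .$$

Let $f$ be supported on those rows and $f'$ on the $v$-directions. The cross term of the quadratic form of $H^T$ is at least $-2\sqrt{Y_T}\|f\|\|f'\|\ge-Y_T\|f\|^2/t-t\|f'\|^2$. So for good $T$ we have $H^T\succeq\omega$ on the span of these directions.

We now bound the probability that a present tree of bounded size is not good. For a column, $\mathbb Ee^{m\sum_iv_{i\mu}^2/4}\le e^{\alpha m(\sqrt2-1)}$. Since $\sqrt2-\frac54<\frac16$ and $\alpha<\gamma$, the column condition fails with probability at most

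$$\exp\Big[-m\Big(\frac\gamma{2s^2}-\frac\gamma6-\frac\gamma{10}\Big)\Big].$$

With $y=\gamma/(1+s)$ we have $\kappa=\gamma y$ and $s^{-2}\ge1+4y^2$. Therefore

$$\frac\gamma{2s^2}-\frac\gamma6-\kappa\ge\gamma\Big(\frac13-y+2y^2\Big)\ge\frac\gamma5 ,$$

and the failure probability is at most $e^{-m(\kappa+\gamma/10)}$.

If the row condition fails at $i\notin\mathcal B$, then $\zeta<p_i\le\omega+(1/t+\|Q\|)Y_T$, so $Y_T\ge\zeta/C$. Condition on $Y_T$ and use (10). The probability is at most

$$2e^{-m\kappa+\theta m\omega}\,\mathbb E\big[e^{\theta mY_T/t};\,Y_T\ge\zeta/C\big]\le e^{-m(\kappa-\theta\omega+\zeta/C)},$$

because $\theta/t$ is bounded away from $\frac12$ from below.

Fix $\omega$ small. The expected number of trees of bounded size that are not good is then at most $N^{1+o(1)}e^{-m(\kappa+\omega')}$, where $\omega'>0$ does not depend on the size bound.

Apply Lemma 2 with $\epsilon$ much smaller than $\omega$ and $\omega'$. Regular rows have $p_i\ge1-C\epsilon$, so $\mathcal B\subset\mathcal A$. Deleting $\mathcal B$ from $H$ thus amounts to deleting it from $\Sigma$. Take $h_i=-\epsilon$. By additivity of inertia, the number of eigenvalues in (i) equals the number of nonpositive eigenvalues of the reduced $\Sigma$, minus the number of columns in $\mathcal A$. The reduced $\Sigma$ is positive definite on the remaining rows and the $v$-directions of all good components. So this difference is at most the number of nodes in the other components. Markov's inequality gives (i).

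For (ii) take $h_i=0$. Consider the span of the light rows with $p_i\le-\zeta$ and of the $u$-directions of all columns in $\mathcal A$. On it, the diagonal entries of $H^T$ are at most $-\zeta+o(1)$ and $-2\gamma(1-c)/s^2$, respectively. The off-diagonal entries are $o(1)$. So $\Sigma$ is negative definite on this span, and additivity of inertia gives (ii). ∎

### D. The threshold

We can now state the first main result.

**Theorem 1.** *For Gaussian weights, under (2):*

*(a) If $\bar c<\bar c_0$, then $n_-(F)\ge\epsilon N$ w.h.p. for some $\epsilon>0$.*

*(b) If $\bar c>\bar c_0$ and $\bar\kappa<\bar\tau$, then $\log n_-(F)/\log N\to1-\bar\kappa/\bar\tau$ in probability.*

*(c) If $\bar c>\bar c_0$ and $\bar\kappa>\bar\tau$, then $F$ is positive definite w.h.p.*

*Proof.* (c) If $\bar\tau=0$, then by (8) all nodes are w.h.p. $\epsilon_0$-regular. Lemma 1 shows that $H$ is invertible with $n_-(H)=P$, so $M\succ0$. If $\bar\tau>0$, then for small $\zeta$ the set $\mathcal B$ is w.h.p. empty by (10). The bound in Lemma 3(i) tends to zero.

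(b) Interlacing, (10) and Lemma 3(i) give $n_-\le Ne^{-m(\kappa-C\zeta)}$ w.h.p. The rows are independent, so (11) and Lemma 3(ii) give $n_-\ge Ne^{-m(\kappa+C\zeta)}$ w.h.p. Let $\zeta\to0$.

(c) and (b) being settled, we turn to (a), where necessarily $\bar\alpha>0$. First let the $w_{i\mu}$ be dense Gaussian vectors with covariance $I/P$. The empirical spectral law of $(UU^T+VV^T)^{-1}UU^T$ converges in probability to a law with support $[\frac{1-\bar c_0}2,\frac{1+\bar c_0}2]$ [5]. The smallest eigenvalue of $UU^T+VV^T$ has a positive limit [16]. Choose $c'\in(\bar c,\bar c_0)$. On a subspace of dimension proportional to $N$ we have $2UU^T\preceq(1-c')(UU^T+VV^T)$. On it, the matrix (6) is at most $-(c'-c)(UU^T+VV^T)$. So a positive fraction of its eigenvalues lies below a negative constant.

We transfer this to the diluted ensemble by Lindeberg replacement [17], one vector $w_{i\mu}$ at a time. The first two moments agree. Fix a nonreal argument of the normalized Stieltjes transform of (6). Its third derivatives in $w_{i\mu}$ are $O((1+\operatorname{tr}S_\mu)^{3/2}/N)$, since the derivatives of (6) have rank at most two. As $\sum_{i,\mu}\mathbb E(|w_{i\mu}|^3+|w_{i\mu}|^6)=O(N/\sqrt m)$ in both ensembles, the expected transforms differ by $O(m^{-1/2})$. Resampling a column changes a transform by $O(1/N)$, so both variances are $O(1/N)$. The two empirical laws thus have the same limit points, which proves (a). ∎

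### E. The critical window

The second main result resolves the boundary between (b) and (c). Define

$$\nu_N=\frac{N\,e^{-m\kappa+\chi}}{\gamma\sqrt{2\pi sm}},\qquad\chi=\alpha s\left[\frac{3(2+\gamma^2)}8+\frac{(2-\alpha)s^2}{2\big((2-\alpha)\gamma^2-\alpha\big)}\right],\tag{14}$$

with all parameters taken at finite $N$.

**Theorem 2.** *For Gaussian weights, assume (2), $\bar c>\bar c_0$ and $\nu_N\to\nu\in(0,\infty)$. Then $n_-(F)$ converges in law to a Poisson variable of mean $\nu$, and $\mathbb P(F\succ0)\to e^{-\nu}$.*

*Proof.* Here $Ne^{-m\kappa}\asymp\sqrt m$ and $\bar\tau=\bar\kappa>0$. Fix a small $\zeta$ and put $\Pi=\mathbb P(p_i\le\zeta)$. By (10) and (11), $N\Pi\to\infty$, and w.h.p. $|\mathcal B|\sim N\Pi\le N^{C\zeta}$.

Let $\hat H$ be $H$ with $\mathcal B$ deleted. By Lemma 3, $\hat M\succ\epsilon$ w.h.p. The bounds stated after (8) give $\|W\|^2\le Cm$, so $\|\hat H^{-1}\|\le m^2$. Let $-\mathcal Q$ be the block of $\hat H^{-1}$ on the column nodes. Taking a Schur complement shows that $M$ has the same number of negative eigenvalues, and the same nullity, as $W_{\mathcal B}\mathcal QW_{\mathcal B}^T$.

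*Step 1: the diagonal blocks of $\mathcal Q$ are local.* Take an odd $R\sim\log^2m$. Call a column *$\delta$-clean* if its ball of radius $R+1$ is a tree of $\delta$-regular nodes. For small $\delta$ such a ball avoids $\mathcal B$. Summing (8) over paths from the column, and counting cycles,

$$\mathbb P(\mu\text{ is not $\delta$-clean})\le e^{C\log^3m}\big(e^{-\delta^2m/C}+1/N\big).\tag{15}$$

On a clean ball, start from $\hat g=1$ at depth $R$ and run the cavity recursion $\hat g_a^{-1}=h_a-\sum_{b\text{ child}}A_{ab}\hat g_bA_{ba}$. At a column, with $\Delta=\sum_{j\text{ child}}\hat g_jw_{j\mu}w_{j\mu}^T-\alpha I$, it reads

$$-\hat g_\mu=(Q^{-1}+\Delta)^{-1}=Q-Q\Delta Q+Q\Delta Q\Delta Q+O(\|\Delta\|^3).\tag{16}$$

If $|\hat g_j-1|\le t$ for the rows at one depth, then $\|\Delta\|\le\alpha t+C\delta$. The rows two levels closer to the root then satisfy $|\hat g_i-1|\le t\,\alpha\operatorname{tr}Q^2+C(\delta+t^2)$. By (5) and induction, $\|\hat g_a-g_a\|\le C_1\delta$ throughout the ball, for a constant $C_1$.

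Given $f\in\mathbb R^2$, extend $\psi_\mu=\hat g_\mu f$ by (12). Then $\hat H\psi=f$ except at depths $R$ and $R+1$. By (13),

$$\|\mathcal Q_{\mu\mu}+\hat g_\mu\|\le Cm^2\rho^R=O(m^{-10}).\tag{17}$$

Fix a ball about $Q$ small enough that every symmetric $Q'$ in it has $I+2\theta Q'\succeq\frac13$ and an eigenvalue above $\frac12$. Set $Q_\mu=\mathcal Q_{\mu\mu}$ if this block lies in the ball, and $Q_\mu=Q$ otherwise. Apply (15) and (17) with a small constant $\delta$. W.h.p. $Q_\mu\ne\mathcal Q_{\mu\mu}$ for at most $PN^{-1/C}$ columns, with $C$ independent of $\zeta$.

*Step 2: their empirical moments.* Now take $\delta=m^{-2/5}$, so that (15) is $O(m^{-10})$. The balls around two columns can be coupled with two independent Poisson Galton–Watson trees, with failure probability $N^{-1+o(1)}$. By Chebyshev's inequality and (17), the empirical moments of $Q_\mu-Q$ agree w.h.p., up to $o(1/m)$, with the moments of $-\hat g_\mu-Q$ on the tree.

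On the tree we reset $\hat g_a$ to $g_a$ whenever it is undefined or deviates by more than $C_1\delta$. Outside an event of probability $O(m^{-10})$ no reset occurs, and cubic error terms are $O(m^{-6/5})$. Values at different children are independent of each other and of the links to their parent.

Let $D_n=\mathbb E\hat g_i-1$ for a row $n$ levels above depth $R$, so $D_0=0$. For a column with such children, $\mathbb E\Delta=\alpha D_nI$. The entries of $\Delta$ have covariances $\alpha/m$ times the second moments of the entries of $zz^T$, up to $o(1/m)$. Since $\mathbb E\,zz^TQzz^T=I+2Q$, equation (16) gives

$$\mathbb E(-\hat g_\mu)-Q=-\alpha D_nQ^2+\frac\alpha mQ^2(I+2Q)+O(D_n^2)+o(1/m).\tag{18}$$

At the parent row, $1/\hat g_i$ has mean $\operatorname{tr}\mathbb E(-\hat g_\mu)$ and variance $(1+2\operatorname{tr}Q^2)/m$, both up to $o(1/m)$. Expanding the reciprocal,

$$D_{n+2}=\alpha\operatorname{tr}Q^2\,D_n+\frac{1+(2-\alpha)\operatorname{tr}Q^2-2\alpha\operatorname{tr}Q^3}m+O(D_n^2)+o(1/m).$$

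The linear part is a contraction, so $D_n=O(1/m)$. Using $\operatorname{tr}Q^3=(3+\gamma^2)/(4\gamma^2)$, we obtain

$$mD_{R-1}=3+\frac{(2-\alpha)s^2}{(2-\alpha)\gamma^2-\alpha}+o(1).$$

Define $\tilde\Lambda(\xi)=\frac1P\sum_\mu\mathbb E_ze^{-\xi z^TQ_\mu z}$. With $E=\theta(I+2\theta Q)^{-1}(Q_\mu-Q)$, its summand at $\xi=\theta$ is

$$s\big[1-\operatorname{tr}E+\tfrac12(\operatorname{tr}E)^2+\operatorname{tr}E^2+O(\|E\|^3)\big].$$

Put $\Gamma=\theta Q(I+2\theta Q)^{-1}Q=\frac14\operatorname{diag}(1+\gamma,1-\gamma)$. Then $\operatorname{tr}\Gamma=\operatorname{tr}\Gamma Q=\frac12$ and $\mathbb E(z^T\Gamma z)^2=(2+\gamma^2)/4$. Inserting (18) and the covariances of $\Delta$,

$$m(\tilde\Lambda(\theta)-s)=\frac{\alpha s}2(mD_{R-1}-3)+\frac{3\alpha s}2\,\mathbb E(z^T\Gamma z)^2+o(1)=\chi+o(1).\tag{19}$$

The same moments give $\tilde\Lambda'(\theta)=O(1/m)$ and $\tilde\Lambda''(\theta)=\Lambda''(\theta)+o(1)$.

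*Step 3: one new row.* Condition on $\mathcal B$ and on all rows outside it, assuming the properties of $\hat H$ just proved. For an independent new row $(w_\mu)$ with pivot $p$, put $Z=m\sum_\mu w_\mu^TQ_\mu w_\mu$. We estimate its tail in the manner of Bahadur and Ranga Rao [18]. Uniformly on the line $\xi=\theta+iy$,

$$\mathbb Ee^{-\xi Z}=e^{m(\tilde\Lambda(\xi)-1)+o(1)},\qquad|\tilde\Lambda(\xi)|\le\tilde\Lambda(\theta)(1+y^2/C)^{-1/4}.$$

Let $\upsilon$ be independent and uniform on $[-1/m,1/m]$. Then

$$\mathbb P(Z+\upsilon<t)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\xi t}}\xi\,\frac{\sinh(\xi/m)}{\xi/m}\,\mathbb Ee^{-\xi Z}\,dy .$$

Take $t=\pm2/m$. The kernel multiplying $\mathbb Ee^{-\xi Z}$ has $L^1$ norm $O(\log m)$, so the range $|y|>m^{-2/5}$ is negligible. On the remaining range expand $\tilde\Lambda$ to second order. With (9) and (19), the two choices of $t$ give

$$\mathbb P(Z<\pm1/m)\sim\frac{e^{-m\kappa+\chi}}{\theta\sqrt{2\pi m\Lambda''(\theta)}}=\frac{\nu_N}N .\tag{20}$$

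For small fixed $\lambda>0$ we also have

$$\mathbb P(Z<1,\ p>\zeta)\le e^{\theta-\lambda\zeta m}\,\mathbb Ee^{-\theta Z+\lambda mp}\le e^{m(\Lambda(\theta-\lambda)-1-\lambda\zeta+o(1))}.$$

Since $\Lambda(\theta-\lambda)=s+O(\lambda^2)$, this is $o(1/N)$ when $\lambda$ is small compared with $\zeta$. So (20) also holds with the restriction $p\le\zeta$.

*Step 4: the rows of $\mathcal B$ decouple.* Under our conditioning these rows are independent copies of a new row conditioned on $p\le\zeta$. This law is invariant under permutations of the columns. W.h.p. the rows have at most $N^{C\zeta}$ links in total, and given the degrees their supports are uniform.

Since $\|\mathcal Q\|_{\rm HS}^2\le2Pm^4$, only a fraction $N^{-1/2+o(1)}$ of the blocks of $\mathcal Q$ have norm above $N^{-1/4}$. For small $\zeta$, a union bound shows that w.h.p. the links end at distinct columns. It also shows that these columns have $Q_\mu=\mathcal Q_{\mu\mu}$, and that all blocks between them have norm at most $N^{-1/4}$. Hence

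$$\big\|\,m\,W_{\mathcal B}\mathcal QW_{\mathcal B}^T-\operatorname{diag}(Z_i)_{i\in\mathcal B}\big\|\le N^{-1/5}.$$

The numbers of negative and of nonpositive eigenvalues of $M$ therefore both lie between $\#\{i\in\mathcal B:Z_i<-1/m\}$ and $\#\{i\in\mathcal B:Z_i<1/m\}$. By Step 3, each of these counts is conditionally binomial, with $|\mathcal B|\sim N\Pi$ trials and success probability $(\nu+o(1))/(N\Pi)$. Both converge to the Poisson law of mean $\nu$, and their difference has conditional mean $o(1)$. ∎

## III. Analysis of the results and limiting cases

Let us first solve for the critical correlation, dropping the bars. The right side of (4) increases from $c_0$ to $1$ as $\gamma$ runs from $\sqrt{\alpha/(2-\alpha)}$ to $1$. For $\tau<1$, Theorem 1 therefore says that $F$ is w.h.p. positive definite for $c>c_*$, and w.h.p. not for $c<c_*$, where

$$\boxed{\;c_*=\gamma_*+\alpha\,\frac{1-\gamma_*^2}{2\gamma_*},\qquad\gamma_*=\max\Big\{\sqrt{\frac{\alpha}{2-\alpha}},\ \sqrt{\tau(2-\tau)}\Big\}.\;}\tag{21}$$

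If $\alpha=\tau=0$ we read this as $c_*=0$. If $\tau\ge1$, no $c<1$ suffices.

*Dense limit and crossover.* When the first term of the maximum dominates, $c_*$ is the dense value $c_0$. For fixed $\alpha\in(0,1)$ this happens exactly when

$$\lim\frac d{\log N}\ge2-\alpha+\sqrt{(2-\alpha)(2-2\alpha)}.$$

The right side decreases from $4$ to $1$ as $\alpha$ goes from $0$ to $1$. Below it, the interval $c_0<c<c_*$ is the intermediate phase, with $N^{1-\kappa/\tau+o(1)}$ negative eigenvalues.

For example, take $P=4N$ and $d=\log N$. Both the dense criterion and the positivity of all diagonal entries hold as soon as $c>\sqrt7/4\approx0.661$. The true threshold is larger: $c_*=65/(32\sqrt7)\approx0.768$.

*Fixed dilution.* Now fix $d$ and $c$, as in [3], and write $s_c=\sqrt{1-c^2}$. From (4), $\gamma=c-ds_c^2/(2cm)+O(m^{-2})$. Hence $m\kappa=m(1-s_c)-ds_c/2+o(1)$, while $\chi\to0$. Suppose that

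$$P=\frac{N}{d\,(1-s_c)}\Big(\log N-\tfrac12\log\log N+t+o(1)\Big).$$

Then Theorem 2 gives

$$\mathbb P(F\succ0)\longrightarrow\exp\left(-\frac{e^{-t+ds_c/2}}{\sqrt{2\pi s_c(1+s_c)}}\right).\tag{22}$$

The diagonal entries of $F$ are independent. Repeating the derivation of (20) with $\gamma=c$ and all $Q_\mu=Q$ shows that the number of negative ones is asymptotically Poisson. Its mean is that of $n_-(F)$ without the factor $e^{ds_c/2}$. So the diagonal locates the window but does not decide positivity inside it. With probability bounded away from zero, $F$ has a positive diagonal and a negative eigenvalue.

*The null hypothesis.* The ensemble was proposed in [2] as a null model for cross-correlations. Let the Gaussian weights of $X$ and $Y$ be independent, and consider the largest spurious correlation

$$\hat c=\max_{f\ne0}\frac{2\langle X^Tf,Y^Tf\rangle}{\|X^Tf\|^2+\|Y^Tf\|^2},$$

with $0/0$ read as $1$. For $c\in(0,1)$, the event $\hat c<c$ means $(1+c)VV^T-(1-c)UU^T\succ0$. By (6), it has the same probability as $F\succ0$ at correlation $c$. Under the conditions on $d,\alpha,\tau$ in (2), Theorem 1 thus gives $\hat c\to c_*$ in probability whenever $\tau<1$ and $c_*>0$.

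Suppose in addition that the second term of the maximum in (21) is strictly the larger. Let $c_N\to c_*$ solve $\nu_N=1$, and evaluate $\gamma$ and $s$ at $c_N$. Since $\partial_c\kappa=\gamma^2/(s\sqrt{c^2-c_0^2})$, Theorem 2 gives the Gumbel law

$$\mathbb P\left(\frac{m\gamma^2\,(\hat c-c_N)}{s\sqrt{c_N^2-c_0^2}}<t\right)\longrightarrow e^{-e^{-t}}.$$

## IV. Conclusions

For Gaussian weights, and under (2), we have found the positivity threshold of the generalized diluted Wishart ensemble at every dilution. Above the dense threshold, the rest of the matrix acts on each row by lowering the correlation from $c$ to $\gamma$. Positivity is lost when some row has a negative cross-covariance at this lower correlation. Following the fluctuations of the cavity fields to order $1/m$ gives the exact Poisson law at this transition.

We have not treated the boundary $\bar c=\bar c_0$ or non-Gaussian weights. Lemma 3 uses Gaussian tails to show that rows fail before columns do. For other weight distributions the order may be reversed, which would lead to a different threshold.
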